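# Hearing the Degree Distribution of a Sparse Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the inverse spectral problem for random graphs with given degrees, or given expected degrees, and bounded average degree. We prove that the limiting spectral distribution of the adjacency matrix determines the limiting degree distribution among all distributions with finite mean. This covers power laws of every exponent $\beta>2$, for which all but finitely many spectral moments are infinite. The condition is sharp: for infinite mean, the spectral distribution collapses to a point mass. We then show that the conditioning of the problem changes at the second moment. Consider degree distributions whose $p$-th moment is bounded above and whose mean is bounded below. If $p>2$, an error $t$ in the spectrum causes an error $O(t^{2/5})$ in the degree distribution. If $1<p<2$, the worst-case error lies between two negative powers of $\log(1/t)$. As an application, every finite-mean degree distribution can be estimated consistently from the eigenvalues of one large random graph.

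## 1 INTRODUCTION

The eigenvalue histogram of a network is often used as a fingerprint of its structure, and the degree distribution is the feature with which it is most often compared. Power-law degrees produce a triangle-like bulk and power-law spectral tails [2], [3]. Vertices of very large degree produce eigenvalues near the square roots of their degrees [4], [5]. Spectral densities are also used to fit and to select network models [6]. Such inference presupposes that different models have different spectra.

When the average degree diverges, the relation between degrees and spectrum is explicit. The normalized spectrum is the free multiplicative convolution of the degree profile with the semicircle law [7], [8]. Preciado and Rahimian [1] expressed each of its moments as a polynomial in the moments $\Lambda_1,\Lambda_2,\ldots$ of the normalized expected degrees. Their formula is triangular: for $s\ge2$, the spectral moment of order $2s$ equals $2\Lambda_s$ plus a polynomial in lower moments. It can therefore be solved for the degree moments, whenever these are finite.

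The standard models of real networks, however, have bounded average degree and heavy tails. Their limiting spectrum is known only through a distributional fixed-point equation [9]–[12]. It can have a dense set of atoms [13], and explicit degree-based formulas are approximations [14]. For a power law, only finitely many of its moments exist.

This paper asks whether the spectrum still determines the degrees. For general graphs it does not. A star with four leaves together with a separate edge has eigenvalues $\pm2,\pm1,0,0,0$. So does an isolated vertex together with the tree formed by two adjacent vertices carrying two leaves each. Disjoint copies of these two forests give large graphs with equal spectra and different degree distributions. A positive answer must therefore use the randomness of the wiring.

### 1.1 Main Contributions

We prove that the limiting spectrum determines every degree distribution with finite mean, with no further assumption on the tail. We also show that the inverse map is Hölder continuous under a bound on a moment of order $p>2$, and only logarithmically continuous under a bound on a moment of order $1<p<2$. For degree distributions determined by their moments, uniqueness follows from a triangular formula like that of [1]. We know of no earlier uniqueness result beyond that case, and of no earlier stability estimate.

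Section 2 describes the models and the known limit theorem. Section 3 states our results and outlines the proofs. Section 4 treats reconstruction from one finite graph, and Section 5 treats power laws. Section 6 concludes, and Section 7 contains the proofs of the main theorems.

## 2 BACKGROUND & MOTIVATION

### 2.1 Random Graphs with Given Degrees

For each $n$, let $w_1,\ldots,w_n\ge0$ be prescribed weights, and let $\rho_n=1/\sum_iw_i$. In the *Chung–Lu model*, distinct vertices $i,j$ are joined independently with probability $\min(1,\rho_nw_iw_j)$. In the *configuration model*, the $w_i$ are integers with even sum, vertex $i$ receives $w_i$ half-edges, and these are paired uniformly at random. We then delete loops and merge multiple edges. In both models $A_n$ is the unnormalized adjacency matrix, and $\mu_n$ is the uniform distribution on its eigenvalues. We use two assumptions.

**A1 (Limiting profile):** The empirical distribution of the weights converges weakly to a probability measure $\nu$.

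**A2 (Finite mean):** $n^{-1}\sum_iw_i\to\int w\,\nu(\mathrm dw)\in(0,\infty)$.

The limiting degree distribution $P=(P_k)_{k\ge0}$ is $\nu$ in the configuration model. In the Chung–Lu model it is the Poisson mixture with generating function $\int e^{-(1-s)w}\nu(\mathrm dw)$, so again $P$ determines $\nu$. We write
$$d=\sum_kkP_k,\qquad Q_k=\frac{(k+1)P_{k+1}}{d}$$
for the mean degree and the *offspring distribution*, and $K$ denotes a random variable with law $Q$. Primed symbols refer to a second degree distribution $P'$.

### 2.2 The Limiting Spectrum

Let $\mathrm{GW}(Q)$ be the Galton–Watson tree with offspring law $Q$. Let $\mathrm{UGW}(P)$ be the same tree, except that the root has offspring law $P$. For a rooted tree $T$, let $\mu_T$ be the spectral measure of its adjacency operator at the root. The following result combines the local convergence of the two models [15] with the spectral theory of local limits [9]–[11].

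***Theorem 1 (Limiting Spectral Distribution).*** *If $d<\infty$, the adjacency operator of $T\sim\mathrm{UGW}(P)$ is almost surely essentially self-adjoint on finitely supported vectors. Under A1 and A2, $\mu_n$ converges weakly in probability to $\mu_P:=\mathbb E\mu_T$, and the average degree converges in probability to $d$.*

The measure $\mu_P$ is symmetric and has second moment $d$. Removing the root is a finite-rank perturbation, so $\mathrm{GW}(Q)$ is also essentially self-adjoint. For $T\sim\mathrm{GW}(Q)$ and $z\in\mathbb C\setminus(-\infty,0]$, put
$$Y=Y(z)=\int\frac{z}{z+\lambda^2}\,\mu_T(\mathrm d\lambda).\tag{1}$$
Then $|Y|\le|z|/\mathrm{dist}(z,(-\infty,0])$. We have $0<Y\le1$ for $z>0$, and $0\le\arg Y\le\arg z$ for $\operatorname{Im}z>0$. By strong resolvent convergence, $\mu_P$ and the law of $Y(z)$ are weakly continuous in $P$, along sequences whose means converge to the positive mean of the limit.

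Let $Y_1,Y_2,\ldots$ be independent copies of $Y$, independent of $K$, and let $S_k=Y_1+\dots+Y_k$. The Schur complement formula gives
$$Y\overset{\text{law}}{=}\frac{z}{z+S_K}.\tag{2}$$
The same formula at the root of $\mathrm{UGW}(P)$ gives
$$\int\frac{\lambda^2}{z+\lambda^2}\,\mathrm d\mu_P=\sum_kP_k\,\mathbb E\frac{S_k}{z+S_k}=\sum_kkP_k\,\mathbb E\frac{Y_k}{z+Y_k+S_{k-1}}.$$
Together with (2), this yields
$$H_P(z):=\frac1d\int\frac{z\lambda^2}{z+\lambda^2}\,\mu_P(\mathrm d\lambda)=\mathbb E\,\frac{zY_1Y_2}{z+Y_1Y_2}.\tag{3}$$
Finally, (2) shows that for $z\ge r>0$,
$$\mathbb E[1-Y(z)]\le\epsilon_P(r):=\mathbb E\frac K{r+K}.\tag{4}$$
Note that $\epsilon_P(r)\to0$ as $r\to\infty$, for every $Q$.

## 3 MAIN RESULTS

---

***Theorem 2 (The Spectrum Determines the Degrees).*** *Let $P$ and $P'$ be distributions on $\{0,1,2,\ldots\}$ with finite means. If $\mu_P=\mu_{P'}$, then $P=P'$. In particular, under A1 and A2, the limiting spectrum of the Chung–Lu model determines the law $\nu$ of the expected degrees.*

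---

To measure the conditioning of the inverse problem, let $W_1$ and $W_2$ denote the Wasserstein distances. For $p,B>1$, let $\mathcal P_{p,B}$ be the set of degree distributions with $\sum_kk^pP_k\le B$ and $d\ge1/B$. Define
$$\Omega_{p,B}(t)=\sup\big\{\|P-P'\|_1:\ P,P'\in\mathcal P_{p,B},\ W_1(\mu_P,\mu_{P'})\le t\big\}.$$

---

***Theorem 3 (Stability Transition at the Second Moment).*** *Fix $p,B>1$. There are finite constants $C$ and $\Gamma$, depending only on $p$ and $B$, such that the following hold for all sufficiently small $t>0$.*

*(i) $\Omega_{p,B}(t)\le C(\log1/t)^{-a^2/12}$, where $a=\min(p-1,1)$.*

*(ii) If $p>2$, then $\Omega_{p,B}(t)\le Ct^{2/5}$.*

*(iii) If $p<2$, then $\Omega_{p,B}(t)\ge(\log1/t)^{-\Gamma}$.*

---

Parts (i) and (iii) are analogous to the logarithmic stability of the inverse conductivity problem and its optimality [16], [17].

### 3.1 Proof Outline

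If $S_k$ could be replaced by its mean $k\,\mathbb EY$, then (2) would reveal the Stieltjes transform of $Q$ at the point $\omega=z/\mathbb EY$. This is why the problem is explicit for diverging degrees. At bounded degree, the replacement typically makes an error that is only polynomially small in $z$. The transform $f$ of $Q-Q'$ may decay faster than every power, so the error must be controlled *relative to $f$*.

This is possible because two scales coincide. The sum $S_k$ fluctuates by $o(\sqrt\omega)$ when $k$ is of order $\omega$. On the other hand, a nonzero Stieltjes transform cannot decay faster than $e^{-O(\sqrt\omega)}$, so near suitable points it varies only on the scale $\sqrt\omega$. Lemma 1 selects such a point, in the spirit of the Wiman–Valiron method [18]. Lemma 2 shows that the fluctuations are negligible there. Lemma 3 handles the dependence of $Y$ on the unknown law, and gives Theorems 2 and 3(i).

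The other two parts use spectral parameters close to the spectrum. When $p>2$, a vertex of large degree $k$ typically creates eigenvalues with $\lambda^2=k+\mathbb EK+o(1)$. Results on such eigenvalues appear in [5], [7], [19], [20]. We prove a version whose error is proportional to $P-P'$, so that consecutive large degrees are resolved. When $p<2$, a hub can have many hub neighbors. Their contributions hide the parity of its degree, up to a stretched-exponentially small error.

### 3.2 The Case of Light-Tailed Degrees

Suppose that $D\sim P$ has all moments. Among closed walks of length $2s\ge4$ in a tree, only those that trace a star with $s$ edges use $s$ edges at one vertex. Such a walk starts at the center or at a leaf of the star. Hence
$$\int\lambda^{2s}\,\mathrm d\mu_P=2\,\mathbb E[D(D-1)\cdots(D-s+1)]+(\text{a function of }\mathbb ED,\ldots,\mathbb ED^{s-1}).$$
This proves Theorem 2 when $P$ is determined by its moments. It does not apply to power laws, and it does not separate distinct laws with equal moments. Theorem 2 covers both cases.

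## 4 RECONSTRUCTION FROM A SINGLE GRAPH

Given the eigenvalues of $A_n$, let $\widehat P_n$ be a finite-mean distribution for which $W_2(\mu_n,\mu_{\widehat P_n})$ is within $1/n$ of the infimum. This estimator needs no information about the tail.

***Corollary 1 (Consistent Reconstruction).*** *Under A1 and A2, in either model, $\|\widehat P_n-P\|_1\to0$ in probability.*

*Proof:* The second moment of $\mu_n$ is the average degree. By Theorem 1, $W_2(\mu_n,\mu_P)\to0$ in probability, and hence $W_2(\mu_{\widehat P_n},\mu_P)\to0$ in probability. It suffices to show that $W_2(\mu_{P^{(n)}},\mu_P)\to0$ implies $P^{(n)}\to P$.

The root degree of a tree equals $\int\lambda^2\mathrm d\mu_T$. Jensen's inequality therefore gives
$$\sum_k(k-t)_+P^{(n)}_k\le\int(\lambda^2-t)_+\,\mathrm d\mu_{P^{(n)}}.$$
The right side tends to zero as $t\to\infty$, uniformly in $n$. Thus the $P^{(n)}$ are uniformly integrable. Every subsequential limit $P'$ has mean $d$ and satisfies $\mu_{P'}=\mu_P$. By Theorem 2, $P'=P$. □

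If $P$ is known to lie in $\mathcal P_{p,B}$, one can instead minimize the $W_1$ distance over this compact class. The error is then at most $\Omega_{p,B}(2W_1(\mu_n,\mu_P))$.

## 5 THE CASE OF POWER-LAW DEGREES

We first show that the finite-mean assumption cannot be removed.

***Proposition 1 (Infinite Mean).*** *If A1 holds and $\nu$ has infinite mean, then in either model $\operatorname{rank}(A_n)/n\to0$ in probability. Thus the limiting spectral distribution is the point mass at zero, under every normalization.*

*Proof:* By Fatou's lemma, $n\rho_n\to0$. Fix $M$. The expected number of edges between vertices of weight at most $M$ is at most $(Mn)^2/(\sum_iw_i-1)=o(n)$. The rank is at most twice the number of these edges plus twice the number of other vertices. Let $n\to\infty$ and then $M\to\infty$. □

Now let $P_k\asymp k^{-\beta}$. The $p$-th moment is finite exactly when $p<\beta-1$, which gives three regimes.

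| Exponent | What the limiting spectrum gives |
|---|---|
| $1<\beta\le2$ | The same point mass for every such $P$ |
| $2<\beta\le3$ | All of $P$, with logarithmic stability in $\mathcal P_{p,B}$ for $1<p<\beta-1$ |
| $\beta>3$ | All of $P$, with Hölder stability in $\mathcal P_{p,B}$ for $2<p<\beta-1$ |

*Remark 1.* For $2<\beta<3$, Theorem 3(iii) with $p=\beta-1$ shows that a tail bound $\sum_{j>k}P_j\le Bk^{1-\beta}$ does not ensure more than logarithmic stability. This is a worst-case statement. The examples that prove it are neither exact power laws nor Poisson mixtures.

## 6 CONCLUSIONS

In sparse random graphs with given degrees or given expected degrees, the limiting adjacency spectrum determines the degree distribution if its mean is finite, and is trivial if its mean is infinite. Recovery is Hölder stable under a moment bound of order above two. Under a moment bound of order between one and two, it is only logarithmically stable. We have not determined whether Hölder stability holds at $p=2$, and we do not claim that the exponents in Theorem 3 are optimal.

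## 7 PROOF OF MAIN RESULTS

Positive constants $c,C$ may change from line to line. They are absolute in Section 7.1, and may depend on $p$ and $B$ afterwards.

### 7.1 Uniqueness

Let $P,P'$ have positive finite means, with $Q\ne Q'$. Define
$$\|Q-Q'\|_*=\max_j\Big|\sum_{k>j}(Q_k-Q'_k)\Big|,\qquad\varrho=\frac{Q-Q'}{\|Q-Q'\|_*},\qquad f(\omega)=\sum_k\frac{\varrho_k}{\omega+k}.$$
Since $\varrho$ has total mass zero, summation by parts gives, for bounded $h$,
$$\Big|\sum_k\varrho_kh(k)\Big|\le\sum_k|h(k+1)-h(k)|.\tag{5}$$
In particular $|\varrho_k|\le2$, and
$$|f(\omega)|\le\int_0^\infty\frac{\mathrm du}{|\omega+u|^2}\le\frac{\pi}{\mathrm{dist}(\omega,(-\infty,0])}.\tag{6}$$

Throughout this subsection, $M\ge2$ and $r>0$ satisfy
$$\max_{k\le M}|\varrho_k|\ge\frac1M,\qquad\kappa:=M^3\sqrt{\frac1r+\epsilon}\le c_0,\tag{7}$$
where $\epsilon=\max(\epsilon_P(r),\epsilon_{P'}(r))$ and $c_0$ is a small absolute constant. Such $M$ and $r$ always exist. Put
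$$N=\lceil C_1M^3\sqrt r\,\rceil,\qquad\tau=23N/r,$$
where the absolute constant $C_1\ge1$ is fixed in the next proof, before $c_0$ is chosen.

**Lemma 1 (A Point of Slow Variation).** *There is $\omega\in[3r,18r]$ such that $|f(\omega)|\ge e^{-N}$ and*
$$|f(\omega+\zeta)|\le|f(\omega)|\,e^{\tau|\zeta|}\qquad(\zeta\in\mathbb C,\ |\zeta|\le r/2).\tag{8}$$

*Proof:* We first find a real point where $f$ is not too small. Choose $k\le M$ with $|\varrho_k|\ge1/M$. Put $t=c_1M^{-2}$ and $w_0=2t+i\sqrt k$. Then $|w_0^2+k|\le6c_1/M$, so the $k$-th term of $f(w_0^2)$ has modulus at least $1/(6c_1)$. By (5), the sum of the other terms is bounded by an absolute constant. Hence $|f(w_0^2)|\ge\pi$ for a small absolute $c_1$.

Let $g(w)=t^2f(w^2)/\pi$. Since $|w^2+u|\ge(\operatorname{Re}w)^2$ for $u\ge0$, (6) gives $|g|\le1$ on $\operatorname{Re}w\ge t$. Also $|g(w_0)|\ge t^2$. Put $R=2\sqrt r$, which exceeds $\sqrt M$, and consider the Green potential
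$$G(w)=\frac1{2R}\int_R^{2R}\log\Big(1+\frac{4(\operatorname{Re}w-t)(s-t)}{|w-s|^2}\Big)\mathrm ds.$$
It is harmonic in the half-plane off $[R,2R]$ and vanishes on $\operatorname{Re}w=t$. It satisfies $0\le G\le C$ and $G(w_0)\ge ct/R$. Let $m=\max_{[R,2R]}|g|$. The maximum principle gives $\log|g|\le(G/C)\log m$. Evaluating at $w_0$, we obtain
$$\log m\ge-C(R/t)\log(1/t)\ge-N,$$
provided $C_1$ is large. Thus $|f(\omega_0)|\ge e^{-N}$ for some $\omega_0\in[4r,16r]$.

Now define, for $|v|\le1$,
$$\Phi(v)=f\big(\omega_0(1+v/2)\big)\,e^{-16Nv^2}.$$
By (6), the first factor has modulus at most one, so $|\Phi|\le e^{16N}$. Let $v_*$ maximize $|\Phi|$ on $[-1,1]$. Then $|\Phi(v_*)|\ge e^{-N}$, which forces $|v_*|\le1/4$.

In either half-disc, the harmonic measure of the semicircle at a point with $|v|\le1/2$ is at most $2|\operatorname{Im}v|$. The two-constants theorem gives $|\Phi(v)|\le|\Phi(v_*)|e^{34N|\operatorname{Im}v|}$ at such points. For $|v-v_*|\le1/4$ we also have $16N|v^2-v_*^2|\le12N|v-v_*|$. Take $\omega=\omega_0(1+v_*/2)$ and $v=v_*+2\zeta/\omega_0$. Then $46N|v-v_*|\le\tau|\zeta|$, which proves (8). □

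Write $y=\mathbb EY(z)$. For $z\ge r$, this is continuous in $z$ and lies in $[1/2,1]$ by (4). We can therefore fix $z\in[r,18r]$ with $z/y=\omega$.

**Lemma 2 (Negligible Effect of Fluctuations).** *Uniformly for $\xi\in[0,1]$,*
$$\mathcal A(\xi):=\sum_k\varrho_k\,\mathbb E\frac1{z+\xi+S_k}=\frac{f(\omega)}y\,\big(1+O(\kappa)\big).$$

*Proof:* Put $V_k=(\xi+S_k-ky)/y$, so that $z+\xi+S_k=y(\omega+k+V_k)$. With $\Pi_j(k)=\mathbb EV_k^j$, we have
$$y\mathcal A(\xi)=\sum_{j<N}(-1)^j\sum_k\frac{\varrho_k\Pi_j(k)}{(\omega+k)^{j+1}}+\sum_k\varrho_k\,\mathbb E\frac{(-V_k)^N}{(\omega+k)^N(\omega+k+V_k)}.\tag{9}$$
The term $j=0$ is $f(\omega)$.

For the last sum, note that $\omega+k+V_k\ge1$. Hoeffding's inequality gives $\mathbb E|V_k|^N\le(CN(\omega+k))^{N/2}$. The last sum is therefore bounded in modulus by
$$2\sum_k\Big(\frac{CN}{\omega+k}\Big)^{N/2}\le4\omega\Big(\frac{CN}\omega\Big)^{N/2}\le\kappa e^{-N}\le\kappa|f(\omega)|.$$
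Here we used $N/\omega\le C\kappa$, $\omega\le18N^2$, $N\ge4$, and the smallness of $c_0$.

It remains to treat $1\le j<N$. The variable $(Y-y)/y$ is centered and bounded by one. By (4), its variance is at most $4\epsilon$. Its cumulant generating function $\Psi$ therefore satisfies $|\Psi(s)|\le8\epsilon|s|^2$ for complex $|s|\le1$. Moreover,
$$\sum_j\Pi_j(k)\frac{s^j}{j!}=\exp\big(s\xi/y+k\Psi(s)\big).$$
Hence $\Pi_j$ is a polynomial of degree at most $j/2$. Cauchy's estimate on the circle of radius $s_0=(1+r\epsilon)^{-1/2}$ gives $|\Pi_j(w)|\le Cj!\,s_0^{-j}$ for all complex $|w|\le19r$.

The rational function $\Pi_j(w)/(\omega+w)^{j+1}$ vanishes at infinity and has no pole other than $-\omega$. Since $j/\tau\le r/23$, Cauchy's formula gives
$$\sum_k\frac{\varrho_k\Pi_j(k)}{(\omega+k)^{j+1}}=\frac1{2\pi i}\oint_{|w+\omega|=j/\tau}\frac{\Pi_j(w)f(-w)}{(\omega+w)^{j+1}}\,\mathrm dw.$$
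By (8), its modulus is at most
$$Cj!\,s_0^{-j}(\tau/j)^je^j|f(\omega)|\le C(e\tau/s_0)^j|f(\omega)|.$$
Finally $\tau/s_0\le C\kappa$, so these terms sum to $O(\kappa)|f(\omega)|$. □

**Lemma 3 (Separation of Spectra).** *Under (7),*
$$\max_{r\le z\le18r}|H_P(z)-H_{P'}(z)|\ge e^{-CM^3\sqrt r}\,\|Q-Q'\|_*.$$

*Proof:* Keep the value of $z$ fixed above. For $\xi\in[0,1]$, define
$$\mathcal D(\xi)=\mathbb E\frac Y{z+\xi Y}-\mathbb E\frac{Y'}{z+\xi Y'}=\mathbb E\frac1{z+\xi+S_K}-\mathbb E\frac1{z+\xi+S'_{K'}},$$
where the second equality follows from (2). Then
$$\mathcal D(\xi)-\|Q-Q'\|_*\,\mathcal A(\xi)=\sum_kQ'_k\,\mathbb E\Big[\frac1{z+\xi+S_k}-\frac1{z+\xi+S'_k}\Big].\tag{10}$$
For $u\ge z$ we have the identity
$$\mathbb E\Big[\frac1{u+Y}-\frac1{u+Y'}\Big]=-\frac z{u^2}\,\mathcal D(z/u).$$

In (10), replace the $k$ summands of $S_k$ one at a time by those of $S_k'$. Each replacement costs at most $\|\mathcal D\|_\infty\,\mathbb E(z+Z)^{-1}$. Here $Z$ is a sum of $k-1$ independent $[0,1]$-valued variables with means at least $1/2$. By convexity, $\mathbb Es^Z\le e^{-(1-s)\mathbb EZ}$ for $0<s<1$. Therefore
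$$\mathbb E\frac1{z+Z}=\int_0^1s^{z-1}\,\mathbb Es^Z\,\mathrm ds\le\frac1{z-1+\mathbb EZ}\le\frac2{z+k}.$$
The right side of (10) is thus at most $2\epsilon\|\mathcal D\|_\infty$ in modulus. Since $\epsilon\le\kappa^2$, Lemma 2 gives
$$\mathcal D(\xi)=\|Q-Q'\|_*\,\frac{f(\omega)}y\,(1+O(\kappa))\qquad\text{uniformly on }[0,1].$$
In particular, $\mathcal D$ has constant sign. By (3),
$$H_P(z)-H_{P'}(z)=z\,\mathbb E[Y\mathcal D(Y)]+z\,\mathbb E[Y'\mathcal D(Y')].$$
Its modulus is at least $\frac z2|f(\omega)|\,\|Q-Q'\|_*\ge e^{-N}\|Q-Q'\|_*$. □

*Proof of Theorem 2:* Comparing second moments gives $d=d'$. If $d=0$, both laws are concentrated at zero. Otherwise $H_P=H_{P'}$, so $Q=Q'$ by Lemma 3. Since $P_k=dQ_{k-1}/k$ for $k\ge1$, we get $P=P'$. □

### 7.2 Logarithmic Stability

*Proof of Theorem 3(i):* Let $P,P'\in\mathcal P_{p,B}$ satisfy $W_1(\mu_P,\mu_{P'})\le t\le1/2$. We have $\mathbb EK^a\le B^2$, so $\epsilon_P(r)\le B^2r^{-a}$. By (3) and (4), $0\le1-H_P(z)\le Cz^{-a}$ for $z\ge1$. The same bounds hold for $P'$.

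The function $\lambda\mapsto z\lambda^2/(z+\lambda^2)$ is $\sqrt z$-Lipschitz, so $|dH_P(z)-d'H_{P'}(z)|\le\sqrt z\,t$. Hence $|d-d'|\le\sqrt z\,t+Cz^{-a}$. Optimizing in $z$, we obtain
$$|d-d'|\le Ct^{\frac{2a}{2a+1}},\qquad|H_P(z)-H_{P'}(z)|\le C\sqrt z\,t^{\frac{2a}{2a+1}}\quad(z\ge1).\tag{11}$$

Let $u=\|Q-Q'\|_*$, and suppose $u>0$. By Markov's inequality, the maximum defining $u$ is attained at some $j$ with $j+1\le Cu^{-1/a}$. Some $k\le j$ then has $|\varrho_k|\ge1/(j+1)$. Thus (7) holds with $M=Cu^{-1/a}$ and $r=C'M^{6/a}$, for large constants $C,C'$. Lemma 3 and (11) give
$$\log(1/t)\le CM^{3+3/a}\le Cu^{-6/a^2}.$$
Finally, by the Cauchy–Schwarz inequality,
$$\|P-P'\|_1\le C|d-d'|+C\sum_k\frac{|Q_k-Q'_k|}{k+1}\le C|d-d'|+C\sqrt u.$$
This proves the claim, including the case $u=0$. □

### 7.3 Response of the Spectrum to a Change of Degrees

Let $P,P'$ have positive finite means, and put $\delta=P-P'$. A subscript $\theta\in[0,1]$ refers to the degree distribution $P'+\theta\delta$. The next proof uses the Bethe free energy of the monomer–dimer model and its stationarity, both familiar from the cavity method [21].

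**Lemma 4 (Response Formula).** *For $\operatorname{Im}z>0$, with principal logarithms,*
$$\frac12\int\log(z+\lambda^2)\,\mathrm d(\mu_P-\mu_{P'})=\int_0^1\Big[\sum_k\delta_k\,\mathbb E_\theta\log(z+S_k)-\frac{d-d'}2\,\mathbb E_\theta\log\Big(1+\frac{Y_1Y_2}z\Big)\Big]\mathrm d\theta.\tag{12}$$

*Proof:* First let $P,P'$ be supported in $[0,L]$, and let $z>2L$ be real. For a law $\sigma$ on $[0,1]$ and independent $Y_i\sim\sigma$, set
$$\mathcal B(P,\sigma,z)=\sum_kP_k\,\mathbb E\log(1+S_k/z)-\frac d2\,\mathbb E\log(1+Y_1Y_2/z).$$
Its first variation in $\sigma$ is integration against the function
$$v\mapsto d\,\mathbb E\log\Big(1+\frac{v+S_K}z\Big)-d\,\mathbb E\log\Big(1+\frac{vY}z\Big).$$
When $\sigma$ solves (2), this function is constant. The integrands defining $\mathcal B$ are smooth, so in that case $\mathcal B(P,\tilde\sigma,z)-\mathcal B(P,\sigma,z)=O(W_1(\sigma,\tilde\sigma)^2)$.

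The recursion (2) contracts $W_1$ by a factor $L/z<1/2$. Its solution is therefore locally Lipschitz in $(\theta,z)$. Consequently, along this solution, we may differentiate $\mathcal B$ in $\theta$ or $z$ while holding $\sigma$ fixed. Differentiating in $z$ and using (3), we get
$$-z\frac{\mathrm d\mathcal B}{\mathrm dz}=\frac12\int\frac{\lambda^2}{z+\lambda^2}\,\mathrm d\mu_P.$$
Since $\mathcal B\to0$ as $z\to\infty$, it follows that $\mathcal B=\frac12\int\log(1+\lambda^2/z)\,\mathrm d\mu_P$. Differentiating in $\theta$ now gives (12) for $z>2L$.

Both sides are analytic off $(-\infty,0]$. Indeed, $z+S_k$ avoids that half-line, and $|\arg(Y_1Y_2/z)|\le|\arg z|$. Hence (12) holds for $\operatorname{Im}z>0$. For general $P,P'$, truncate the degrees at $L$ and let $L\to\infty$. We may pass to the limit by the continuity stated in Section 2.2, because $|\log(z+S_k)|\le C_z\log(k+2)$, the last logarithm in (12) is bounded, and the spectral measures have bounded second moments. □

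We also need the imaginary part of (12). Let $z=-x+i\eta$, and let $\chi,\chi_0,\chi_1,\ldots$ be independent standard Cauchy variables, independent of the trees. Define
$$\mathcal N(x)=(\mu_P-\mu_{P'})\{\lambda^2>x\},\qquad U_j=\eta\chi_0+\sum_{i=1}^j(\operatorname{Re}Y_i+\chi_i\operatorname{Im}Y_i).$$
For $\operatorname{Im}w>0$ we have $\arg w=\pi\,\mathbb P(\operatorname{Re}w+\chi\operatorname{Im}w<0)$. Scale parameters of independent Cauchy variables add. Applying $-\pi^{-1}\operatorname{Im}$ to (12) therefore gives
$$\frac12\mathbb E\mathcal N(x-\eta\chi)=\int_0^1\Big[\sum_j\delta_j\,\mathbb P_\theta(U_j>x)+\frac{d-d'}{2\pi}\,\mathbb E_\theta\arg\Big(1+\frac{Y_1Y_2}z\Big)\Big]\mathrm d\theta.\tag{13}$$

### 7.4 Hölder Stability

Let $p>2$, and let $P,P'\in\mathcal P_{p,B}$ satisfy $W_1(\mu_P,\mu_{P'})\le t$. The class is convex. By Theorem 3(i) and the moment bound, we can take $t$ so small that $|\mathbb E_\theta K-\mathbb E_0K|\le1/8$ for all $\theta$. Set
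$$b=\frac{3p-1}5\in(1,p-1),\qquad T_j=\sum_{k>j}\delta_k,\qquad\|\delta\|_{(b)}=\sup_{j\ge0}(j+1)^b|T_j|.$$
Since $b>1$, both $\|\delta\|_1$ and $|d-d'|$ are at most $C\|\delta\|_{(b)}$.

**Lemma 5 (Resolution of Large Degrees).** *Uniformly over these pairs, as $k\to\infty$,*
$$|T_k|\le C\sqrt k\,t+o(k^{-b})\,\|\delta\|_{(b)}.$$

*Proof:* We apply (13) with $\eta=k^{-p}$ and $x\in I_k:=k+\mathbb E_0K+[1/4,3/4]$. All estimates below are uniform in $x$ and $\theta$. Fix $\alpha\in(b,p-1)$, put $\gamma=1-\alpha/(p-1)$, and fix an integer $m\ge(2p+2)/\gamma$.

Let $\Delta$ be the largest degree within distance $m$ of the root of the Galton–Watson tree. A first-moment bound gives $\mathbb P(\Delta>s)\le Cs^{1-p}$, so $\mathbb E\Delta\le C$. Counting closed walks gives $\int\lambda^{2j}\mathrm d\mu_T\le(4\Delta)^j$ for $j\le m$.

Expand (1) in powers of $-\lambda^2/z$, keeping the first $m$ terms. If $\Delta\le k^{1-\gamma}$, the remainder is at most $(4\Delta/|z|)^m|z|/\eta=O(k^{-p-1})$. On this event, with $K$ the number of children of the root,
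$$\operatorname{Re}Y=1+K/x+O(\Delta k^{-1-\gamma}),\qquad\operatorname{Im}Y=O(k^{-p-1}).\tag{14}$$

Call step $i\ge1$ of the walk $U$ *good* if its tree has $\Delta\le k^{1-\gamma}$ and $|\chi_i|\le k^{p-1}$. Call step $0$ good if $|\chi_0|\le k^{p-1}$. Each step is bad with probability at most $q=Ck^{-\alpha}$, and $kq\to0$. Good increments lie in $[1/2,2]$. The laws of $K$ are uniformly integrable, so (14) and the law of large numbers give $U_k=k+\mathbb E_\theta K+o(1)$ and $U_{k+1}=U_k+1+o(1)$ in probability. Hence
$$\mathbb P_\theta(U_k\le x<U_{k+1})=1-o(1).\tag{15}$$

Let $\mathcal X_j$ be the event that exactly one of $U_j,U_{j+1}$ exceeds $x$. Every downward crossing requires a bad step. Before time $k/4$, there is no crossing unless some step is bad. Therefore
$$\sum_{j<J}\mathbb P(\mathcal X_j)\le3(J+1)q\quad(J\le k/4),\qquad\sum_{j<J,\ j\ne k}\mathbb P(\mathcal X_j)\le2Jq+o(1)\quad(J>k),$$
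where the $o(1)$ is that of (15). Summing over dyadic ranges and using $1<b<\alpha$, we get
$$\sum_{j\ne k}(j+1)^{-b}\,\mathbb P(\mathcal X_j)\le Cq+Ck^{-b}(kq+o(1))=o(k^{-b}).$$
Summation by parts and (15) now yield
$$\sum_j\delta_j\,\mathbb P_\theta(U_j>x)=\sum_jT_j\big[\mathbb P_\theta(U_{j+1}>x)-\mathbb P_\theta(U_j>x)\big]=T_k+o(k^{-b})\|\delta\|_{(b)}.$$
By (14), the last term of (13) is $O(q)\|\delta\|_{(b)}$.

Finally, average (13) over $x\in I_k$. The left side becomes $\int h(\lambda^2)\,\mathrm d(\mu_P-\mu_{P'})$, where $h(u)=\int_{I_k}\mathbb P(u+\eta\chi>x)\,\mathrm dx$. Since $0\le h'(u)\le C/(1+(u-k)^2)$, the function $h(\lambda^2)$ is $C\sqrt k$-Lipschitz. The averaged left side is thus at most $C\sqrt k\,t$ in modulus. □

*Proof of Theorem 3(ii):* Use Lemma 5 for $k\le t^{-1/(p+1/2)}$, and use $|T_k|\le Bk^{-p}$ for larger $k$. Since $(p-b)/(p+1/2)=2/5$, there is an integer $k_0=k_0(p,B)$ such that
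$$(k+1)^b|T_k|\le Ct^{2/5}+\tfrac12\|\delta\|_{(b)}\qquad(k\ge k_0).$$

Suppose that $\|\delta\|_{(b)}>C_2t^{2/5}$, with $C_2$ large. Then the supremum defining $\|\delta\|_{(b)}$ is attained at some $j<k_0$. We have $|T_{2k_0}|\le|T_j|/2$, so some $k\in[1,2k_0]$ satisfies $|\delta_k|\ge c\|\delta\|_{(b)}$. Now use the identities
$$d\,(Q_{k-1}-Q'_{k-1})=k\delta_k-(d-d')Q'_{k-1},\qquad\sum_{k>j}k\delta_k=jT_j+\sum_{i\ge j}T_i.$$
By (11), $|d-d'|\le Ct^{2/3}$. For large $C_2$, it follows that
$$\max_{k<2k_0}|Q_k-Q'_k|\ge c\|\delta\|_{(b)},\qquad\|Q-Q'\|_*\le C\|\delta\|_{(b)}.$$
Hence (7) holds with $M$ and $r$ depending only on $p$ and $B$. Lemma 3 and (11) give $\|\delta\|_{(b)}\le C\|Q-Q'\|_*\le Ct^{2/3}$, which is a contradiction for small $t$. Thus $\|\delta\|_1\le C\|\delta\|_{(b)}\le Ct^{2/5}$. □

### 7.5 Instability Below the Second Moment

Let $1<p<2$, and fix $0<\gamma<\min(2-p,1/100)$. Let $L$ be a large integer, and put $\Lambda=L^\gamma$. Define
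$$P'_1=1-\Lambda L^{-2},\qquad P'_k=\Lambda L^{-3}\quad(L<k\le2L),$$
and let $P=P'+\delta$, where
$$\sum_k\delta_ku^k=\frac{\Lambda}{2L^3}\,u^{L+1}\Big(\frac{1-u}2\Big)^{L-1}.\tag{16}$$
Generating polynomials that are small on part of the unit disc are used similarly in lower bounds for trace reconstruction [22]. Here $d=d'$, $|\delta_k|\le P'_k/2$, and $\|\delta\|_1=\Lambda/(2L^3)$. Both laws lie in $\mathcal P_{p,B}$ for large $L$.

**Lemma 6 (Loss of Parity).** *Let $\eta=e^{-\sqrt\Lambda}$ and $z=-x+i\eta$, with $L/10\le x\le8L$. Put $\varphi(s)=\mathbb E_\theta e^{isY}$. For large $L$, uniformly in $x$, $\theta$ and $0<s\le\eta^{-2}$,*
$$1+\operatorname{Re}\varphi(s)\ge\frac{c\sqrt\Lambda}{L\log L}.$$

*Proof:* Each vertex of the Galton–Watson tree is either a leaf, with $Y=1$, or a *hub*, whose number of children lies in $[L,2L)$. The probability $\vartheta$ of a hub lies in $[\Lambda/L,2\Lambda/L]$.

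The function $\psi(w)=1+\operatorname{Re}e^{iw}$ is nonnegative on the closed upper half-plane. It is bounded away from zero there outside any fixed-radius neighborhood of $\pi+2\pi\mathbb Z$. From now on we condition the root to be a hub. It suffices to prove that
$$\mathbb E\psi(sY)\ge c/(\sqrt\Lambda\log L).\tag{17}$$

A hub has $j$ leaf children and $m$ hub children with probability
$$\mathsf p(j,m)=\frac{Q_{j+m}}\vartheta\binom{j+m}m\vartheta^m(1-\vartheta)^j,\qquad L\le j+m<2L,$$
where $Q_{j+m}/\vartheta\asymp1/L$. Thus $\mathsf p(j,m)\le C/L$. Also $1\le m\le20\Lambda$, except with probability at most $2e^{-\Lambda}$. Finally,
$$\mathsf p(j+h,m)\ge c\,\mathsf p(j,m)\qquad\text{if }0\le h\le2L^{2/3}\text{ and }j+m+h<2L.\tag{18}$$

For a hub $v$, write $Y_v=z/r_v$, where $r_v=z+j+\sum_uY_u$ and the sum runs over its hub children. Given $m$ and the subtrees of these children, at most $3L^{3/4}$ values of $j$ make $|r_v|<L^{3/4}$. This event therefore has probability at most $C\Lambda L^{-1/4}$.

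Call $v$ *regular* if $1\le m\le20\Lambda$, if $j+m<2L-2L^{2/3}$, and if $|r_u|\ge L^{3/4}$ for $u=v$ and for each hub child $u$. A hub is irregular with probability at most $C\Lambda^2L^{-1/4}$. A regular hub with $k=j+m$ children satisfies
$$r_v=z+k+O(\Lambda L^{1/4}),\qquad L^{3/4}\le|r_v|\le CL.\tag{19}$$

*Case $s\le L^{7/10}$.* One of the intervals $[L,5L/4]$ and $[7L/4,2L)$ is at distance at least $L/4$ from $x$. If the root is regular and $k$ lies in that interval, (19) gives $sY=sx/(x-k)+o(1)$. On the interval, the function $k\mapsto sx/(x-k)$ has modulus comparable to $s$ and derivative comparable to $s/L=o(1)$.

If $s$ is below a small constant, its values lie in $[-1,1]$. Otherwise it crosses a range of length at least $c$ in small, comparable steps. In both cases, a fixed proportion of its values at integers stay a fixed distance from $\pi+2\pi\mathbb Z$. Hence $\mathbb E\psi(sY)\ge c$.

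*Case $s>L^{7/10}$.* Starting from the root $v_0$, let $v_{i+1}$ be the first hub child of $v_i$. With probability at least $1/2$, the vertices $v_i$ exist and are regular for all $i\le\sqrt\Lambda$. We work on this event, and write $r_i=r_{v_i}$.

Let $Y^{(\ell,h)}$ be the value at the root after $h$ leaves are added to $v_\ell$. If $r_i$ changes by $uh/(1+gh)$, then $z/r_i$ changes by an expression of the same form, with
$$(u,g)\ \text{ replaced by }\ (-zu/r_i^2,\ g+u/r_i).$$
Start from $(1,0)$ and apply this for $i=\ell,\ldots,0$. By (19), $|z/(r_ir_{i'})|\le CL^{-1/2}$ for all indices $i,i'$. The contributions to $g$ after the first one therefore sum to $O(L^{-1/2})/|r_\ell|$. Thus
$$Y^{(\ell,h)}-Y=\frac{uh}{1+gh},\qquad|u|=\prod_{i\le\ell}\frac{|z|}{|r_i|^2},\qquad g=\frac{1+o(1)}{r_\ell}.$$
For $h\le L^{2/3}$ we have $gh=o(1)$, and so
$$s\,\big|Y^{(\ell,2h)}-2Y^{(\ell,h)}+Y\big|=(2+o(1))\,h^2X_\ell,\qquad X_\ell:=\frac s{|r_\ell|}\prod_{i\le\ell}\frac{|z|}{|r_i|^2}.\tag{20}$$

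By (19), we have $cL^{-13/10}\le X_0\le\eta^{-2}$ and $cL^{-5/4}\le X_{\ell+1}/X_\ell\le CL^{-1/4}$. The first $\ell$ with $X_\ell\le1/4$ therefore satisfies $\ell\le\sqrt\Lambda$ and $X_\ell\ge cL^{-13/10}$. Since $4/3>13/10$, some power of two $h\le L^{2/3}$ has $h^2X_\ell\in(1/16,1/4]$. For this pair $(\ell,h)$, the quantity in (20) lies in $[1/10,1]$. Consequently one of $sY$, $sY^{(\ell,h)}$, $sY^{(\ell,2h)}$ is at distance at least $1/40$ from $\pi+2\pi\mathbb Z$.

There are at most $C\sqrt\Lambda\log L$ possible pairs. Hence some deterministic pair works with probability at least $c/(\sqrt\Lambda\log L)$. Adding leaves does not change the path $v_0,v_1,\ldots$. By (18), the law of each modified tree, restricted to our event, is at most $C$ times the law of the original tree. This proves (17). □

*Proof of Theorem 3(iii):* For $w,w'$ in the upper half-plane, $\log w-\log w'=\int_0^\infty(e^{isw'}-e^{isw})\,\mathrm ds/s$. Since $\sum_k\delta_k=0$, we get
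$$\sum_k\delta_k\,\mathbb E_\theta\log(z+S_k)=-\int_0^\infty e^{isz}\sum_k\delta_k\varphi(s)^k\,\frac{\mathrm ds}s.\tag{21}$$
Take $z$ as in Lemma 6. Since $|\varphi|\le1$, we have $|(1-\varphi)/2|^2\le1-(1+\operatorname{Re}\varphi)/2$. Also $|1-\varphi(s)|\le s|z|/\eta$. For $s\le\eta^{-2}$, (16) and Lemma 6 therefore give
$$\Big|\sum_k\delta_k\varphi(s)^k\Big|\le\min(1,s|z|/\eta)\,e^{-c\sqrt\Lambda/\log L}.$$
The range $s>\eta^{-2}$ contributes at most $e^{-1/\eta}$ to (21). By Lemma 4 and $d=d'$, we conclude that for large $L$,
$$|\mathbb E\mathcal N(x-\eta\chi)|\le e^{-\Lambda^{1/3}}\qquad(L/10\le x\le8L).$$
The function $\mathcal N$ is a difference of two monotone $[0,1]$-valued functions. Removing the Cauchy smoothing therefore gives
$$\int_{L/10}^{8L}|\mathcal N(x)|\,\mathrm dx\le8Le^{-\Lambda^{1/3}}+2\,\mathbb E\min(\eta|\chi|,8L)\le CLe^{-\Lambda^{1/3}}.\tag{22}$$
For $x\ge8L$ we have $\mathcal N(x)=0$, because a tree with degrees at most $2L$ has norm at most $2\sqrt{2L}$.

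It remains to treat small $x$. Take finite graphs with degrees in $\{1\}\cup(L,2L]$ that converge locally to $\mathrm{UGW}(P)$, and do the same for $P'$. Delete the hubs with more than $20\Lambda$ hub neighbors. They form a limiting fraction at most $e^{-\Lambda}$ of the vertices.

In a remaining component that contains a hub, let $\lambda\ne0$ be an eigenvalue. Consider a hub at which the eigenvector has the largest modulus among hubs, and let $j\ge L-20\Lambda$ be its number of leaves. Eliminating the leaves from the eigenvalue equation gives $|\lambda^2-j|\le20\Lambda|\lambda|$, so $\lambda^2>L/2$. The other components are isolated vertices and isolated edges. The fraction of vertices in isolated edges tends to $P_1^2/d$, which is the same for $P$ and $P'$.

By interlacing, $\mathcal N$ is therefore within $Ce^{-\Lambda}$ of a constant almost everywhere on $(0,L/5]$. By (22), that constant is $O(e^{-\Lambda^{1/3}})$. Since both spectral measures are symmetric,
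$$W_1(\mu_P,\mu_{P'})=\int_0^\infty|\mathcal N(\lambda^2)|\,\mathrm d\lambda\le e^{-\Lambda^{1/4}}$$
for large $L$, whereas $\|P-P'\|_1\ge L^{-3}$. Taking $L=\lceil(\log1/t)^{4/\gamma}\rceil$ proves the claim with $\Gamma=13/\gamma$. □
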